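# Exact Connectivity and Gain Thresholds for Nonsmooth Convex Resource Allocation over Switching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu, Xue, Jia and Qin solve nonsmooth convex resource allocation on a fixed connected graph by a Laplacian subgradient flow with no auxiliary variables and with penalty gain $(t+1)^2$. This paper determines when such a flow still works if the graph switches. We assume Slater's condition, bounded local constraint sets, an initial state that meets the resource constraint, and weight-balanced graphs with bounded measurable weights and no dwell-time condition. Joint connectivity is not enough: with $d$ resources, any $d+1$ agents must at times be connected simultaneously. Suppose that this happens uniformly often, that $d\ge2$, and that the gain $\beta$ is $C^1$, positive, nondecreasing and unbounded. Let $\tau(t)=1+\int_0^t1/\beta$. The worst-case constraint violation has exact order $1/\tau(t)$, and the flow approaches the optimal set for all problems and all such networks if and only if $\beta/\tau\to0$. For $\beta=(t+1)^p$, asymptotic feasibility is therefore guaranteed exactly when $p\le1$, and optimality exactly when $p<1/2$. The gain $(t+1)^2$ fails even on a periodic network of four agents. For $d=1$ every trajectory converges, and we characterize the networks on which the limit is always optimal. Finally, a smoothed and regularized flow with the same states becomes feasible in finite time and converges to an optimal allocation under uniform joint connectivity alone.**

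***Index Terms*—Resource allocation, switching network, differential inclusion, exact penalty, Helly's theorem.**

## I. INTRODUCTION

In distributed resource allocation, agents divide a fixed stock of $d$ resources so as to minimize the sum of their private costs. The simplest method moves resources along each link in proportion to the difference of marginal costs [2]. It conserves the stock and stores nothing but the allocation. On a fixed graph it also handles nonsmooth costs and local constraints. Cherukuri and Cortés [3] treated one resource on a weight-balanced digraph by an exact penalty. Fu, Xue, Jia and Qin [1] treated several resources on an undirected graph. Their penalty gain grows like $(t+1)^2$, so no multiplier bound is needed.

For switching graphs, the usual hypothesis is joint connectivity. It suffices for smooth costs [4], [5], and [5] names local constraints as an open direction. Recent work of this type uses a smooth penalty, which enforces the constraints only approximately [6]. Nonsmooth constrained problems have been solved on switching graphs by methods that solve a local optimization problem at each step. These use dual variables and running averages [7], or independently sampled random links [8].

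This paper asks what the flow of [1] needs from a switching network. Call the network $k$-wise connected if any $k$ agents lie in one component uniformly often. Under the assumptions of Sections II and III, the contributions are as follows.

- For every $d$, every $k\ge2$ and every gain, Theorem 3.2 decides whether the flow always approaches the feasible set, and whether it always approaches the optimal set. The critical connectivity is $k=d+1$.
- For $d\ge2$, a faster gain can destroy convergence, however large $k$ is. The critical exponents are $1/2$ for optimality and $1$ for feasibility. The matching lower bounds use switching without a dwell time. Section V gives a periodic counterexample for the gain of [1].
- For $d=1$, the gain is irrelevant. Every trajectory converges, and the limit is always optimal exactly when the minimum cut between each pair of agents has infinite time integral.
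- Vanishing smoothing and regularization recover both conclusions of [1], finite-time feasibility and convergence to an optimal point, on every uniformly jointly connected network.

Several ingredients have precedents. Optimality within small coalitions is a classical subject in exchange economies [9], and the static fact that $d+1$ variables suffice for descent under $d$ linear constraints is used in [10]. The criterion for $d=1$ is a nonsmooth counterpart of the persistent-connectivity criterion for linear consensus [11]. Our lower bound uses a spiral of coordinate moves, in the spirit of the counterexamples in [12]. To our knowledge, the gain thresholds and the resulting classification are new.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that are independent of time and may change between occurrences.

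## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Nonsmooth Analysis

We use the following standard facts [13], [14].

*Lemma 2.1:*

1) The subdifferential of a finite convex function $\phi$ is monotone and upper semicontinuous, with nonempty compact convex values. It is additive in $\phi$.
2) If $x(\cdot)$ is absolutely continuous, then for a.e. $t$ one has $\frac{d}{dt}\phi(x(t))=\langle v,\dot x(t)\rangle$ for all $v\in\partial\phi(x(t))$.
3) (Helly) If finitely many convex sets in $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ sets has none.

### B. Graph Theory

A *schedule* on $n$ agents is a family of measurable weights $a_{ij}:[0,\infty)\to[0,1]$ with $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$. For $y=(y_1,\dots,y_n)\in\mathbb R^{nd}$, put

$$(L(t)y)_i=\sum_ja_{ij}(t)(y_i-y_j),\qquad D(t,y)=\frac12\sum_{i,j}a_{ij}(t)\|y_i-y_j\|^2 .$$

Let $\operatorname{cut}_U=\sum_{i\in U,j\notin U}a_{ij}$. By balance, $U$ and its complement have the same cut. For a set $I$ of at least two agents, define

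$$\kappa_I(t)=\min\{\operatorname{cut}_U(t):\ I\cap U\ne\emptyset,\ I\setminus U\neq\emptyset\}.$$

Thus $\kappa_I(t)>0$ exactly when $I$ lies in one component at time $t$.

*Definition 2.1:* Let $k\ge2$. A schedule is *$k$-wise connected* if there are $T,\alpha>0$ such that $\int_t^{t+T}\kappa_I\ge\alpha$ for all $t\ge0$ and all $I$ with $2\le|I|\le k$. It is *uniformly jointly connected* if the same bound holds for $\operatorname{cut}_U$, for every nonempty proper subset $U$.

*Lemma 2.2:* One has

$$\langle y,Ly\rangle=D,\qquad \|Ly\|^2\le2nD,\qquad D\ge\frac{\kappa_I}{n}\operatorname{diam}\{y_i:i\in I\}^2, \tag{1}$$

$$-\sum_{i\in U}(Ly)_i=\sum_{i\in U,\,j\notin U}(a_{ij}y_j-a_{ji}y_i). \tag{2}$$

*Proof:* The identities follow from balance, and the first inequality from Cauchy–Schwarz. For the second, project all $y_l$ onto a line through two points that realize the diameter. The projections divide the segment between these points into fewer than $n$ gaps $\Delta_m$, each defining a cut that separates $I$. The squared length of a link is at least the sum of the squared gaps it crosses. Hence $D\ge\kappa_I\sum\Delta_m^2\ge\kappa_I(\sum\Delta_m)^2/n$. ∎

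### C. Problem Formulation

The problem is

$$\text{minimize } f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=b,\quad g_i(x_i)\le0, \tag{3}$$

where $x_i\in\mathbb R^d$ and $g_i$ has finitely many components $g_{il}$. The conditions on the data are those of [1] and hold throughout.

*Assumption 2.1:*

(i) The functions $f_i,g_{il}:\mathbb R^d\to\mathbb R$ are convex.

(ii) The sets $X_i=\{g_i\le0\}$ are bounded.

(iii) Some $\hat x$ in $S_1=\{x:\sum_ix_i=b\}$ satisfies $\hat g:=-\max_{i,l}g_{il}(\hat x_i)>0$.

Let $\Omega$, $X^*$ and $f^*$ be the feasible set, optimal set and optimal value. Fix $\hat r>0$ such that each $X_i$ contains the closed ball of radius $\hat r$ about $\hat x_i$. Define

$$J_i=\sum_l(g_{il})_+,\quad J(x)=\sum_iJ_i(x_i),\quad \beta_0=1+\frac{f(\hat x)-f^*}{\hat g},\quad H=f-f^*+\beta_0J .$$

*Lemma 2.3:* On $S_1$, one has $H\ge J$ and $|f-f^*|\le\beta_0H$, and $H$ vanishes exactly on $X^*$.

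*Proof:* For $\theta=J(x)/(J(x)+\hat g)$, the point $(1-\theta)x+\theta\hat x$ is feasible. So $f^*\le(1-\theta)f(x)+\theta f(\hat x)$, which rearranges to $H\ge J$. The other claims follow. ∎

## III. THE CONTINUOUS-TIME ALGORITHM

A *gain* is a positive, nondecreasing, unbounded $C^1$ function $\beta$ on $[0,\infty)$. We study

$$\dot x=-L(t)y,\qquad y_i\in\partial f_i(x_i)+\beta(t)\partial J_i(x_i),\qquad x(0)\in S_1. \tag{4}$$

Solutions are locally absolutely continuous, with $y$ measurable. We say that agent $i$ *quotes the price* $y_i$. The algorithm of [1] has a constant symmetric $L$ and $\beta=(t+1)^2$. Put

$$\tau(t)=1+\int_0^t\frac{ds}{\beta(s)},\qquad\gamma=\beta-\beta_0,\qquad E=J+\frac H\gamma .$$

*Theorem 3.1:* Solutions of (4) exist. Each extends to $[0,\infty)$, stays in $S_1$ and is bounded. Once $\gamma\ge1$,

$$\dot E\le-D/\gamma\quad\text{a.e.} \tag{5}$$

For an undirected, piecewise constant schedule, the solution is unique.

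*Proof:* Local existence follows from Lemma 2.1 and the existence theorem for locally bounded inclusions that are measurable in time and upper semicontinuous in the state, with compact convex values [14]. By (2), $S_1$ is invariant.

Since $f$ has an affine minorant, $W=f+\beta J+\|x\|^2+C$ satisfies $W\ge1+\beta J+\|x\|^2/2$ for large $C$. By (1),

$$\dot W\le-D+\dot\beta J+2\|x\|\sqrt{2nD}\le(\dot\beta/\beta+4n)W,$$

so there is no finite escape time. Next, $\dot E=-D/\gamma-\dot\gamma H/\gamma^2$, which gives (5). Hence $J\le E$ stays bounded. So does $x$, because $J$ is convex with a nonempty bounded zero set.

While $L$ is constant and symmetric, the difference $w$ of two solutions with a common initial state lies in the range of $L$. By monotonicity, $\langle w,L^\dagger w\rangle$ does not increase, where $L^\dagger$ is the pseudoinverse. Thus $w=0$. ∎

Call $(d,k,\beta)$ *feasible* if $\operatorname{dist}(x(t),\Omega)\to0$ for every $n$, every problem (3) with $d$ resources, every $k$-wise connected schedule and every solution of (4). Call it *optimal* if the same holds with $X^*$ in place of $\Omega$.

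*Theorem 3.2 (main result):* Let $k\ge2$ and let $\beta$ be a gain.

1) If $k\le d$, then $(d,k,\beta)$ is neither feasible nor optimal.
2) If $d=1$, it is feasible and optimal.
3) If $2\le d<k$, it is feasible if and only if $\tau(t)\to\infty$, and optimal if and only if $\beta(t)/\tau(t)\to0$.

For $\beta=(t+1)^p$ with $p>0$, the conditions in 3) are $p\le1$ and $p<1/2$, respectively.

Part 1) follows from Theorem 4.2, part 2) from Theorem 4.4, and part 3) from Theorems 4.1 and 4.3.

## IV. CONVERGENCE ANALYSIS

### A. Upper Bounds

At a nonoptimal point, some $d+1$ agents must disagree on prices. We need this disagreement to survive both a movement of the state and an increase of the gain.

*Lemma 4.1:* For every bounded $\mathcal B\subset S_1$ there is $c>0$ with the following property. If $x\in\mathcal B$ and $h=H(x)>0$, there are a set $I$ with $2\le|I|\le d+1$ and closed convex sets $\Pi_i$, $i\in I$, with no common point, such that

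$$\|x'-x\|\le ch,\quad\beta'\ge\beta_0,\quad y_i\in\partial(f_i+\beta'J_i)(x_i')$$

imply that $\Pi_i$ contains the ball of radius $ch$ about $y_i$. In particular, $\operatorname{diam}\{y_i:i\in I\}\ge ch$.

*Proof:* Let $\phi_i=f_i+\beta_0J_i$ and fix $x^*\in X^*$. Put $w=x^*+c_1h(\hat x-x^*)$. Here $c_1>0$ is so small, uniformly on $\mathcal B$, that $c_1h\le1$ and $f(w)\le f^*+h/4$. Then $X_i$ contains the ball of radius $c_1h\hat r$ about $w_i$. Define

$$\Pi_i=\{v:\langle v,x_i-w_i\rangle\ge\phi_i(x_i)-\phi_i(w_i)-h/(2n)\}.$$

A common point of all $n$ sets would give $0\ge h/4$ on summation. Helly's theorem supplies $I$.

If $c\le c_1\hat r$, then $w_i'=w_i+x_i'-x_i$ lies in $X_i$. The subgradient inequality gives

$$\langle y_i,x_i-w_i\rangle=\langle y_i,x_i'-w_i'\rangle\ge\phi_i(x_i')-\phi_i(w_i')\ge\phi_i(x_i)-\phi_i(w_i)-2Mch,$$

where $M$ is a Lipschitz constant of the $\phi_i$ on a fixed bounded set. The ball inclusion follows once $c(2M+\|x_i-w_i\|)\le1/(2n)$. It also shows that each $\Pi_i$ is nonempty, so $|I|\ge2$. ∎

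*Theorem 4.1:* On a $(d+1)$-wise connected schedule, every solution of (4) satisfies

$$J(x(t))\le\frac C{\tau(t)},\qquad H(x(t))\le\frac{C\beta(t)}{\tau(t)}.$$

Hence it approaches $\Omega$ if $\tau\to\infty$, and approaches $X^*$ if $\beta/\tau\to0$.

*Proof:* Choose $t_0$ with $\gamma(t_0)\ge1$. For $t\ge t_0$ with $h=H(x(t))>0$, apply Lemma 4.1 at $x(t)$. If the state moves farther than $ch$ during $[t,t+T]$, then (1) gives $c^2h^2\le2nT\int_t^{t+T}D$. Otherwise (1) gives $\int_t^{t+T}D\ge\alpha c^2h^2/n$.

Let $t_m=t_0+mT$ and $E_m=E(t_m)$. Since $E\le2H$, (5) yields

$$E_{m+1}\le E_m-cE_m^2/\beta(t_{m+1}).$$

Unless $E$ reaches zero, where it stays, this implies $1/E_{m+1}\ge1/E_m+c/\beta(t_{m+1})$. Sum these inequalities and use $\sum_{l=1}^m1/\beta(t_l)\ge T^{-1}\int_{t_1}^{t_{m+1}}1/\beta$. As $E$ is nonincreasing, $E(t)\le C/\tau(t)$.

The bounds follow from $J\le E$ and $H\le\beta E$. The last assertion follows from boundedness and Lemma 2.3. ∎

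### B. Necessity of Connecting $d+1$ Agents

*Theorem 4.2:* Suppose that $\kappa_I\equiv0$ for some $I$ with $2\le|I|\le d+1$. Then there is a problem for which (4) has a constant infeasible solution, whatever the gain.

*Proof:* Number the agents from $0$ so that $I=\{0,\dots,m\}$. Let $v_0=0$, and let $v_1,\dots,v_m$ be the first $m$ coordinate vectors. Take $f=0$, $b=0$, and

$$g_0(u)=1+\max_{1\le l\le m}u_l,\qquad g_i(u)=\max\big(\{-1\}\cup\{u_l:1\le l\le m,\ l\ne i\}\big)\quad(i\ge1).$$

To obtain a Slater point, give $2(n-1)$ units of resource $l\le m$ to agent $l$ and $-2$ units to every other agent. Add large ball constraints for boundedness.

The point $x=0$ is infeasible, and $v_l\in\partial J_i(0)$ whenever $l\in I\setminus\{i\}$. At each time, a cut of zero weight separates $I$. Each side omits some $l\in I$, and all agents on that side can quote $\beta v_l$. Thus $x\equiv0$ is a solution. ∎

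For $2\le k\le d$, take $k+1$ agents and periodically isolate each one while linking all the others. This schedule is $k$-wise connected, and Theorem 4.2 applies to it.

### C. Matching Lower Bounds

*Theorem 4.3:* Let $d\ge2$, $k\ge2$, and let $\beta$ be any gain. There are a problem with $k+6$ agents, a $k$-wise connected schedule and an initial state such that

1) $J(x(t))\ge1/\tau(t)$ for all large $t$;
2) $\operatorname{dist}(x(t),X^*)\not\to0$ unless $\beta/\tau\to0$.

The schedule is undirected and piecewise constant, with weights in $\{0,1\}$.

The construction passes a constraint violation among $k+1$ stores. Whenever the other agents are all connected, the violation sits in the one isolated store. A pump moves it in packets of size about $\rho$, losing only $O(\rho^2)$ per packet. When $\beta J$ is large, the same pump can spend part of the violation to raise the cost.

**The problem.** Write the first two coordinates as $(r,z)$. Any other coordinates stay at zero. Let $\bar\rho(t)=1/(\beta(t)\tau(t))$, which decreases strictly to $0$. Define $q$ on $(0,\infty)$ by

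$$q(\bar\rho(t))=\frac1{5\tau(t)},\qquad q(u)=\frac15\quad(u\ge\bar\rho(0)).$$

Then $q$ is continuous and nondecreasing, and $q(u)/u$ is nonincreasing. Therefore

$$q(\rho/2)\ge q(\rho)/2,\qquad q(15\rho)\le15q(\rho)\le3\beta(t)\rho\qquad\text{for }\rho\ge\bar\rho(t). \tag{6}$$

Let $N(r,z)=\max\{0,\,2z-r,\,r+z,\,(r-z)/3\}$. Take $b=0$ and the following agents.

| Agent | Cost | Constraint function |
|---|---|---|
| pump $A$ | $0$ | $g_A=r+N(r,z)^2$ |
| stores $B_0,\dots,B_k$ | $0$ | $r+\lvert z\rvert$ |
| sink $K$ | $\lvert z\rvert$ | none |
| tank $Z$ | $0$ | $2r$ |
| stiff spring $P$ | $\lvert z\rvert$ | $2r$ |
| soft spring $Q$ | $\int_0^{z_+}q$ | $2r$ |

Each agent also has the constraint $\|x_i\|\le2\Lambda$, with $\Lambda\ge20$ chosen below. It will never be active. For a Slater point, place every agent except $K$ at $(-\varepsilon,0)$ with $\varepsilon$ small. Clearly $f^*=0$, and $z_P=0$ on $X^*$.

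Near the origin, $g_A$ increases strictly in $r$, and its zero set is a curve $r=-e(z)$. For $z\ge0$ one has $e=(2z+e)^2$, so $e$ is increasing and $4z^2\le e\le5z^2$. For $z\le0$ one has $e=(|z|-e)^2/9\le z^2/9$.

A state is *at rest with dose $\rho$ and load $R$* if:

- $A$ is at $(-e(12\rho),12\rho)$;
- the stores are at $(r_j,0)$, with $r_j\ge0$ and $\sum_j r_j=R$;
- $K$ is on the $r$-axis;
- $Z,P,Q$ are on the $z$-axis, with $z_P\ge0$ and $0\le z_Q\le\rho$.

*Lemma 4.2 (one stroke):* There are absolute constants $\rho_*,C>0$ with the following property. Suppose that at time $t$ the state is at rest, with $\beta(t)\ge1$, $\rho\le\rho_*$ and $R\ge5\rho$. Finitely many switches can produce either of these strokes, each ending at rest.

- *Soft stroke*, if $\rho\ge\bar\rho(t)$. It lasts at most $C\rho/q(\rho)$, leaves $z_P$ unchanged, and ends with any prescribed dose $\rho'\in[\rho/2,25\rho/24]$.
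- *Stiff stroke*, if $\rho\ge1/\beta(t)$. It lasts at most $C\rho$, increases $z_P$ by $\rho$, and ends with dose $\rho'=\rho$.

Each stroke withdraws between $4\rho$ and $5\rho$ from stores of our choice. It returns this amount, less a loss in $[0,C\rho^2]$, to one store of our choice.

*Proof:* The following prices are available:

- $\{\beta\}\times[-\beta,\beta]$ to a store on the nonnegative $r$-axis;
- $\{0\}\times[-1,1]$ to $K$;
- $[0,2\beta]\times\{\pi\}$ to $Z,P,Q$, where $\pi=0,\,1,\,q(z_Q)$, respectively, for positive spring contents.

Where $g_A\ge0$, the pump can quote $\beta((1,0)+2N\nabla\ell)$, with $\ell$ an active linear piece of $N$. Take $\rho_*$ so small that $\|2N\nabla\ell\|\le1/2$ on the path below.

A store linked to $A$ can then match the pump's $z$-price, so only $r$ moves. A tank or spring can match the $r$-price, so only $z$ moves. Use the spring $Q$ for a soft stroke and $P$ for a stiff one. Activate one link at a time, as follows.

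| Leg | $A$ moves to | Partner | Active piece of $N$ | Speed at least |
|---|---|---|---|---|
| 1 | $(4\rho,12\rho)$ | a nonempty store | $2z-r$ | $40\beta\rho$ |
| 2 | $(4\rho,-2\rho)$ | the spring | $2z-r$, then $r+z$ | $\beta\rho$ |
| 3 | $(0,-2\rho)$ | the receiving store | $(r-z)/3$ | $4\beta\rho/9$ |
| 4 | $(0,-\rho)$ | $Z$ | $(r-z)/3$ | $2\beta\rho/9$ |
| 5 | $(-e(-\rho),-\rho)$ | the receiving store | $(r-z)/3$ | $\beta\rho/6$ |

In leg 1, change stores if one empties. On every leg $g_A\ge0$ and $N$ decreases, so the pump's price drives it in the stated direction. On leg 2, its $z$-price is at least $4\beta\rho$. The opposing spring price is at most $3\beta\rho$: for $Q$ use $z_Q\le15\rho$ and (6), and for $P$ use $\beta\rho\ge1$.

The five legs take time $O(1/\beta(t))$, which is within both claimed bounds. They withdraw $4\rho+e(12\rho)$ and return $4\rho+e(-\rho)$. The spring has received $14\rho$.

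Now link $A$ to the spring and let $A$ quote $0$. The pump crosses its feasible set vertically at speed $\pi$. It meets the boundary again at a height in $(0,\rho/6]$. At that moment add the link $A$–$K$, and let $A$ quote $\nu\nabla g_A$, where

$$\nabla g_A=(g_r,g_z),\qquad\nu=\frac{\pi g_z}{g_r^2+g_z^2}.$$

Since $g_r\ge1/2\ge g_z\ge0$, one has $0\le\nu\le1\le\beta$, so this price is available. The spring matches its first component and $K$ matches its second. Thus

$$\dot r=-\nu g_r,\qquad \dot z=\pi-\nu g_z\ge\pi/2,\qquad \tfrac{d}{dt}g_A=0 .$$

Stop at $z=12\rho'$. The spring has returned $12\rho'+\rho\le13.5\rho$, so its content stayed at least $\rho/2$ during the return.

For $P$, this takes time $O(\rho)$ and leaves a net gain of $\rho$. For $Q$, it takes time $O(\rho/q(\rho))$ by (6). In that case, finish by linking $Q$ to $Z$ until $z_Q\le\rho'$, which obeys the same time bound. ∎

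*Proof of Theorem 4.3:* If $\limsup\beta/\tau>0$, choose $\eta\in(0,1]$ with $2\eta<\limsup\beta/\tau$. Otherwise let $\eta=1$. Below, $C_1$ is a sufficiently large absolute constant. Choose in order

$$\Lambda=\max\{20,2C_1\}/\eta,\qquad T=C_1\Lambda+1,\qquad t_0\ \text{ with }\ \beta(t_0)\ge\max\{T,1/\rho_*\}.$$

Put $t_m=t_0+mT$, $\tau_m=\tau(t_m)$ and $\rho_m=\bar\rho(t_m)$. Then

$$\tau_m\le2\tau_{m-1},\qquad T\rho_m\le1-\tau_{m-1}/\tau_m. \tag{7}$$

Start at rest with dose $\rho_1$, with $z_P=0$, and with load $\Lambda/\tau_0$ in one store. Place $K$ and $Z$ so that $x(0)\in S_1$. There are no links before $t_1$. Round $m\ge1$ occupies $[t_m,t_{m+1}]$ and has five steps. Except in step (d), strokes withdraw from and return to the loaded store.

(a) Reduce the dose to $\rho_m$ by soft strokes.

(b) If the load exceeds $\Lambda/\tau_{m-1}$, drain the excess through a link to $K$. Call the resulting load $R_m$.

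(c) If $R_m=\Lambda/\tau_{m-1}$ and $\beta(t_m)\ge\eta\tau_m$, perform a *lift*. Raise the dose to $1/\beta(t_m)$ by soft strokes. Make $\lceil\beta(t_m)\rceil$ stiff strokes, after which $1\le z_P\le2$. Empty $P$ into $Z$, and reduce the dose to $\rho_m$ again.

(d) Move the whole load $R$ to the next store in cyclic order, using at most $R/\rho_m$ soft strokes of constant dose. Complete the last withdrawal from the receiving store if necessary.

(e) For the remaining time, link every agent except the loaded store to $Z$.

Doses change by factors $1/2$ or $25/24$, with a possibly smaller last change. In step (e), all linked agents quote $0$, except that $Q$ drains into $Z$. The state therefore remains at rest.

*The load.* Put $\lambda_m=R_m\tau_{m-1}$. Summing geometric series shows that a lift loses at most

$$C_1/\beta(t_m)\le C_1/(\eta\tau_m)\le R_m/2 .$$

Step (d) and the next step (a) together lose at most a fraction $C_1\rho_m$ of the load. By (7) and $T\ge2C_1$, the fraction retained is at least

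$$\tfrac12(1+\tau_{m-1}/\tau_m)\ge\sqrt{\tau_{m-1}/\tau_m}.$$

Consequently

$$\lambda_{m+1}\ge\min\big\{\Lambda,\ \lambda_m'\sqrt{\tau_m/\tau_{m-1}}\big\}, \tag{8}$$

where $\lambda_m'=\Lambda/2$ if there was a lift and $\lambda'_m=\lambda_m$ otherwise. Hence $\lambda_m\ge\Lambda/2$ for all $m$.

From the end of step (b) in round $m$ to the end of that step in round $m+1$, the load at rest is at least $\Lambda/(2\tau_m)$. The dose is at most $1/(\eta\tau_m)$, so the load is at least ten times the dose. These estimates also hold after any initial portion of the strokes. By induction, each stroke is therefore allowed by Lemma 4.2.

During a stroke the stores retain at least half the load. Thus $J\ge\Lambda/(4\tau_m)\ge1/\tau(t)$, which is 1). Also, the load is at most $\Lambda$, $z_P\le2$, and $A$ and $Q$ stay near the origin. Conservation then bounds $K$ and $Z$, so the ball constraints are inactive.

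*The time.* A soft stroke in round $m$ has dose $\rho\ge\rho_m$ and lasts at most $5C\tau_m\rho$. The doses of all soft strokes in the round sum to $O(\Lambda/\tau_m)$. The other operations in (a)–(d) take time $O(\Lambda)$. All implied constants are absolute, so step (e) lasts at least one time unit.

Any $k$ agents omit some store. They are therefore connected in step (e) of one of every $k+1$ consecutive rounds. The schedule is $k$-wise connected.

*Nonconvergence.* If $\tau$ is bounded, 2) follows from 1). Suppose that $\tau\to\infty$ and $\limsup\beta/\tau>0$. By (7) and monotonicity of $\beta$, one has $\beta(t_m)\ge\eta\tau_m$ infinitely often. If lifts stopped, (8) would force $\lambda_m=\Lambda$ for all large $m$, causing another lift. Hence $z_P\ge1$ at arbitrarily large times. ∎

### D. A Single Resource

*Theorem 4.4:* Let $d=1$, and fix any schedule and any gain. Every solution of (4) converges. The limit is optimal for every problem and every solution if and only if

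$$\int_0^\infty\kappa_{\{i,j\}}(t)\,dt=\infty\qquad\text{for all }i\ne j. \tag{9}$$

*Proof:* Fix a solution and $M>\sup_{i,t}|x_i(t)|$. Call the elements of $\Sigma=\{1,\dots,n\}\times(-M,M)$ *slots*, and equip $\Sigma$ with Lebesgue measure. The price of a slot is $\pi_t(i,s)=f_i'(s)+\beta(t)J_i'(s)$, with right derivatives.

*Step 1: a family of Lyapunov functions.* Let $\theta_t(i,s)$ be uniformly bounded, nondecreasing in $s$, and monotone in $t$ for each slot. Define the convex function

$$\Phi_t(x)=\sum_i\int_{-M}^{x_i}\theta_t(i,s)\,ds.$$

Suppose that for a.e. $t$ some $\zeta\in\partial\Phi_t(x(t))$ satisfies $\langle\zeta,\dot x\rangle\le-\varphi(t)$, where $\varphi\ge0$ is measurable. We claim that $\Phi_t(x(t))$ converges and that $\int\varphi<\infty$.

The function $v(t)=\int_\Sigma|\theta_t-\theta_0|$ is bounded and nondecreasing, and $|\Phi_t-\Phi_{t'}|\le|v(t)-v(t')|$. So $\psi(t)=\Phi_t(x(t))-v(t)$ satisfies

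$$\psi(t)-\psi(t')\le\Phi_t(x(t))-\Phi_t(x(t'))\qquad(t'<t).$$

The right side is at most $C\int_{t'}^t\|\dot x\|$. Thus $\psi$ is the sum of a locally absolutely continuous function and a nonincreasing function. The right side is also at most $\langle\zeta,x(t)-x(t')\rangle$, so $\dot\psi\le-\varphi$ a.e. Hence $\psi+\int_0^t\varphi$ is nonincreasing. Since $\psi$ is bounded, the claim follows.

*Step 2: convergence.* Order the slots lexicographically by $(\pi_t(i,s),i,s)$, and denote this order by $\prec_t$. The price difference of two slots is affine in $\beta$, so their order changes at most once. It eventually agrees with the lexicographic order $\prec$ of $(J_i'(s),f_i'(s),i,s)$. Within one agent, all these orders are the usual order of $s$.

Fix a slot $\sigma$, and let $\theta_t$ be the indicator of the slots above $\sigma$ in $\prec_t$. Then $\Phi_t(x)=\sum_i(x_i-\xi_i(t))_+$ for suitable thresholds $\xi_i(t)$. Let

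$$U=\{i:x_i>\xi_i\}\cup\{i:x_i=\xi_i,\ y_i>\pi_t(\sigma)\}.$$

The indicator vector of $U$ is a subgradient of $\Phi_t$. Moreover, $y_i\ge\pi_t(\sigma)\ge y_j$ for $i\in U$ and $j\notin U$. By (2) and balance, $\sum_{i\in U}\dot x_i\le0$. Step 1 and dominated convergence show that

$$m_\sigma(\omega)=\operatorname{meas}\{(i,s)\succ\sigma:s<\omega_i\}$$

has the same value at all cluster points $\omega$ of $x(t)$.

Fix a cluster point $\omega$. For small $\varepsilon$ and all $i,j$, one of the sets $\{i\}\times(\omega_i,\omega_i+\varepsilon)$ and $\{j\}\times(\omega_j-\varepsilon,\omega_j)$ lies entirely above the other. Indeed, a relation $(i,s)\prec(j,s')$ persists as $s$ decreases and $s'$ increases. If no such relation holds, the first set lies above the second.

Suppose that $\omega'\ne\omega$ is a cluster point within distance $\varepsilon$. Passing from $\omega$ to $\omega'$ adds some intervals of slots and removes others. Let $\sigma$ be the largest of their midpoints. The interval containing $\sigma$ has positive measure above $\sigma$, while all intervals of the opposite kind lie below $\sigma$. Thus $m_\sigma(\omega')\ne m_\sigma(\omega)$, a contradiction.

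The cluster set is therefore discrete. It is also connected, because $x$ is bounded and continuous. Hence it is a single point.

*Step 3: sufficiency of (9).* Suppose that the limit is not optimal. Lemma 4.1 gives agents $i,j$ and constants $u<u'$ such that $y_j\le u<u'\le y_i$ for all large $t$. Let $\chi$ be the projection onto $[u,u']$, and let $\Theta$ be a primitive of $\chi$. Since $\chi$ is nondecreasing and $1$-Lipschitz,

$$\chi(a)(a-a')\ge\Theta(a)-\Theta(a')+\tfrac12(\chi(a)-\chi(a'))^2 .$$

Take $\theta_t=\chi\circ\pi_t$ and $\zeta_l=\chi(y_l)$. Sum the inequality over the weighted links. The $\Theta$ terms cancel by balance, leaving $\langle\zeta,\dot x\rangle\le-D(t,\zeta)$. By (1), $D(t,\zeta)\ge\kappa_{\{i,j\}}(u'-u)^2/n$ for large $t$. Step 1 now contradicts (9).

*Step 4: necessity of (9).* Suppose that $\Gamma=\int\kappa_{\{1,2\}}<\infty$. Take $f_1(s)=s$, $f_2=0$ and $f_l(s)=s_+$ for $l\ge3$. Let the constraints be $|x_l|\le\Gamma+1$, with $b=0$ and $x(0)=0$.

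While the constraints are inactive, all prices lie in $[0,1]$. For $l\ge3$ this gives $x_l\dot x_l\le0$, so $x_l=0$. Applying (2) to a minimum cut between agents $1$ and $2$ gives $|\dot x_1|\le\kappa_{\{1,2\}}$. Hence $|x_1|=|x_2|\le\Gamma$ for all time, and $f(x(t))\ge-\Gamma\ge f^*+1$. ∎

### E. A Smoothed Algorithm for Jointly Connected Networks

In Theorem 4.2, an agent at a kink agrees with incompatible prices at different times without moving. Smoothing prevents this. We combine ball averaging [15] with vanishing Tikhonov regularization [16]. Write $s=t+1$ and set

$$\mu=s^{-1/4},\qquad\epsilon=s^{-1/5},\qquad\beta=s^{1/12}.$$

Let $\tilde f_i(u)$ and $\tilde J_i(u)$ be the averages of $f_i$ and $J_i$ over the ball of radius $\mu$ about $u$. Denote their sums by $\tilde f$ and $\tilde J$. Consider

$$\dot x=-L(t)y,\qquad y_i=\nabla\tilde f_i(x_i)+\beta\nabla\tilde J_i(x_i)+\epsilon x_i,\qquad x(0)\in S_1. \tag{10}$$

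By the divergence theorem, with $\omega$ uniform on the unit sphere,

$$\nabla\tilde f_i(u)=\frac d\mu\,\mathbb E\big[(f_i(u+\mu\omega)-f_i(u))\,\omega\big], \tag{11}$$

and likewise for $J_i$. Thus (10) has $nd$ states and no projection, but each agent must evaluate a spherical average. For $d=1$ this is a central difference.

*Theorem 4.5:* On every uniformly jointly connected schedule, the solution of (10) lies in $\Omega$ for all large $t$. It converges to the point $x^\circ$ of least norm in $X^*$, and $f(x(t))-f^*=O(t^{-1/5})$.

*Proof:* Ball averages of a convex function dominate it and are nondecreasing in the radius. Hence $\tilde f+\frac\epsilon2\|x\|^2$ and $\tilde J$ dominate $f$ and $J$, and are nonincreasing in $t$ for fixed $x$. With these replacements, the proof of Theorem 3.1 gives global existence and boundedness.

Consider large $t$. Define $V=\tilde f+\beta\tilde J-f^*+\frac\epsilon2(\|x\|^2-\|x^\circ\|^2)$. Then

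$$V\ge H+\gamma\tilde J+\tfrac\epsilon2(\|x\|^2-\|x^\circ\|^2), \tag{12}$$

$$\dot V\le-D+\dot\beta\tilde J+C|\dot\epsilon|\le-D+C(V_++\epsilon)/s. \tag{13}$$

At $w=x^\circ+(\mu/\hat r)(\hat x-x^\circ)$, one has $\tilde J=0$, and the expression defining $V$ is at most $C\mu$. Convexity and $\sum_i(x_i-w_i)=0$ give

$$V(t)\le C\mu+C\operatorname{diam}\{y_i(t)\}.$$

By (11), the prices are Lipschitz on bounded sets, with constant $Cs^{1/3}$ in $x$ and $Cs^{-11/12}$ in $t$. Put $\Delta=\int_t^{t+T}D$. By (1), they change by at most $C(s^{1/3}\sqrt\Delta+s^{-11/12})$ on $[t,t+T]$. Apply the last inequality of (1) to the fixed vector $y(t)$ and the weights averaged over this interval. Joint connectivity then gives

$$V(t)\le C\big(s^{-1/4}+s^{1/3}\sqrt\Delta\big).$$

Fix a large constant $M$. If $V(t)\ge Ms^{-1/4}$, then $\Delta\ge cs^{-2/3}V(t)^2\ge cs^{-11/12}V(t)$. By Gronwall's inequality, the last term of (13) contributes at most $Cs^{-19/20}V(t)$ over the interval. So $s^{1/4}V$ is no larger at $t+T$ than at $t$.

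In all cases, (13) bounds $s^{1/4}V$ throughout the interval by twice the maximum of $M$ and its initial value. It follows that $V\le Cs^{-1/4}$, a bound that is $o(\epsilon)$.

By (12), $H+\gamma\tilde J=O(\epsilon)$ and $\limsup\|x(t)\|\le\|x^\circ\|$. This proves the rate and the convergence to $x^\circ$.

Finally, suppose that $g_{il}(x_i)>0$. Any $v\in\partial g_{il}(x_i)$ satisfies $\langle v,x_i-\hat x_i\rangle\ge\hat g$, so $\|v\|\ge c$. Averaging $J_i(x_i+u)\ge\langle v,u\rangle_+$ gives $\tilde J\ge c\mu$. But $\tilde J=O(\epsilon/\beta)=o(\mu)$. Hence no constraint is violated for large $t$. ∎

## V. A PERIODIC EXAMPLE

The gain of [1] can fail without fast switching.

*Example 1:* Let $d=2$, $\beta=(t+1)^2$ and $b=(1,0)$. Four agents have the following data, together with the constraints $\|x_i\|\le4$.

| Agent | Cost | Constraint function |
|---|---|---|
| $A$ | $-r+2(-z)_+$ | $\sqrt{(r+1)^2+z^2}-1$ |
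| $P$ | $-2r-z+3(z-r)_+$ | $r$ |
| $B$ | $-6r$ | $r+\lvert z\rvert$ |
| $K$ | $(z-r)_+$ | none |

A Slater point places $A,P,B$ at $(-1/2,0)$ and $K$ at $(5/2,0)$. In this section let $e(\delta)=1-\sqrt{1-\delta^2}$. Each period will begin at

$$x_A=(-e(\delta),\delta),\quad x_P=0,\quad x_B=(1+\delta+e(\delta),0),\quad x_K=(-\delta,-\delta), \tag{14}$$

with $\delta=1/10$ initially. The period $T$ is large, and its first half has no links. Its second half has nine equal phases, each linking all pairs within one group:

$$AB,\quad PBK,\quad AP,\quad ABK,\quad PB,\quad PK,\quad APB,\quad AK,\quad APK.$$

Assume for now that $\beta\delta^2$ is large. Each two-agent phase then reaches a stationary state within two time units.

- **$AB$.** The $r$-price of $A$ is at most $\beta-1-c\beta\delta^2$, with $c$ absolute. Agent $B$ has $r$-price $\beta-6$ and matches the $z$-price. So $B$ empties, after which it matches both prices. Now $x_A=(1+\delta,\delta)$.
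- **$AP$.** The state $x_A$ follows the subgradient flow of the pair's penalized cost, with $x_A+x_P$ fixed. Its subdifferential at $x_A=0$ is $[1-\beta,1]\times[-1,1]$, which contains the unit disc. By monotonicity, $\|x_A\|$ decreases at rate at least $1$ until $x_A=0$.
- **$PB$.** While $r_P>0$, the $r$-price of $P$ is at least $\beta-5$, and $B$ matches its $z$-price. The phase ends with $x_P=(0,\delta)$ and $x_B=(1+\delta,0)$.
- **$PK$.** The prices are $(-1,2)$ and $(-1,1)$ until $x_P=0$. Then both quote $(-1,1)$, and $x_K=(-\delta,0)$.
- **$AK$.** Agent $K$ quotes $(-1,1)$, and $A$ quotes $(-1,0)+z(r+1,z)$. Thus $A$ slides along its circle with $\dot z=1-z^2$. It stops when $K$ reaches its kink, at the height $\delta'$ with $\delta'+e(\delta')=\delta$. Both then quote $\theta(-1,1)$, where $\theta=\delta'/(\delta'+\sqrt{1-\delta'^2})$.

Nothing moves in the three-agent phases. Their common prices are, in order, $0$, $0$, $(\beta-6,0)$ and $\theta(-1,1)$. The period ends at (14) with $\delta'$ in place of $\delta$.

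Since $e(\delta')\le\delta'^2$, one has $1/\delta'\le1/\delta+1$. In period $m\ge0$, therefore, $\delta\ge1/(10(m+1))$, and $\beta\delta^2\ge T^2/400$ whenever links are active. This justifies the assumption for large $T$.

The schedule is periodic and $3$-wise connected, and the solution is unique by Theorem 3.1. Nevertheless,

$$J(x(t))\ge r_A+r_P+r_B=1-r_K\ge1\qquad\text{for all }t\ge0 .$$

On the same schedule, Theorem 4.1 gives convergence to $X^*$ with any gain $(t+1)^p$, $0<p<1/2$.

## VI. CONCLUSIONS

On switching networks, the Laplacian penalty flow needs simultaneous connection of $d+1$ agents. For one resource, the gain is unrestricted. For several resources on $(d+1)$-wise connected schedules, convergence to the optimal set is guaranteed exactly when $\beta/\tau\to0$. Smoothing and regularization reduce the network requirement to uniform joint connectivity without adding states.

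Two questions remain for the unsmoothed flow with $d\ge2$. Theorem 4.1 does not assert convergence to a single point when the optimum is not unique. The exact gain thresholds under a positive dwell time are also undetermined, although Example 1 shows that $(t+1)^2$ is still too fast.

## REFERENCES

[1] C. Fu, L. Xue, W. Jia, and S. Qin, "A novel continuous-time algorithm for nonsmooth convex resource allocation optimization."

[2] Y. C. Ho, L. Servi, and R. Suri, "A class of center-free resource allocation algorithms," *Large Scale Systems*, vol. 1, pp. 51–62, 1980.

[3] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, pp. 226–237, 2015.

[4] H. Lakshmanan and D. P. de Farias, "Decentralized resource allocation in dynamic networks of agents," *SIAM J. Optim.*, vol. 19, pp. 911–940, 2008.

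[5] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850.

[6] M. Doostmohammadian and S. Pequito, "Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization," arXiv:2610.24421.

[7] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, pp. 149–158, 2017.

[8] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," arXiv:2010.14489.

[9] S. M. Goldman and R. M. Starr, "Pairwise, t-wise, and Pareto optimalities," *Econometrica*, vol. 50, pp. 593–606, 1982.

[10] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *J. Optim. Theory Appl.*, vol. 140, pp. 513–535, 2009.

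[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, pp. 214–218, 2013.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," in *Proc. SODA*, 2005, pp. 385–394.

[16] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *J. Differential Equations*, vol. 128, pp. 519–540, 1996.
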